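\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CV}{\mathrm{CVaR}_{1/\Lambda}}
\newcommand{\rate}{\mathfrak{r}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE\bfseries The Latent Tail:\\[2pt]
Noise Exchange, Minimax Deployed Risk,\\[2pt]
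and the Limits of Block Scores\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
\begin{quotation}\noindent
If the future may over-weight stretches of a backtest by a factor $\Lambda$, the worst-case risk of a strategy is the $\CV$ of its block risks. Those risks are not observed. Li's canonical form of an investment system ranks strategies by the tail of their noisy block scores, and its deployed-risk inequality competes only with the best such noisy tail. We replace that inequality by a minimax theorem, in three steps. First, we construct a rule that competes with the best \emph{true} tail. It needs only conditional second moments and noise that is unpredictable beyond a declared lag, and it lets the state move within a block. Second, we prove a matching lower bound for all selection rules. The two bounds determine the minimax regret, up to absolute constants and in finite samples, jointly in $\Lambda\ge2$, the sample size, the block length, the lag, the number of candidates and the signal ceiling $\rho$. Third, we show that no rule based on block scores attains this rate. On long histories with long blocks every such rule, the canonical one included, loses a factor of order $1/\rho$ for bounded losses and $\sqrt{\Lambda/\log\Lambda}/\rho$ in general.
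\end{quotation}

\tableofcontents

\section{Introduction}

\subsection{The question}
A researcher has $N$ strategies and a backtest of $B$ blocks, each of $b$ periods. She believes that deployment will replay those blocks, none at more than $\Lambda$ times its historical share.
\begin{quote}
\emph{How close can she come to the strategy whose worst admissible future is best?}
\end{quote}
Li \cite{li} derives a five-stage canonical form for this setting from five axioms. The worst-case risk $W(h)$ of a strategy $h$ is the $\CV$ of its block risks \cite[Thm.~6.2]{li}. The selection stages S3 and S4 minimise the same tail mean of the observed block scores. The guarantee behind the canonical-form theorem \cite[Thm.~10.2]{li} is the deployed-risk inequality \cite[Thm.~8.1]{li},
\begin{equation}\label{eq:li}
R^+(\hat h)\le \min_h \CV\big(r_h^{(b)}\big)+2\Delta_N .
\end{equation}
Here $R^+$ is the expected loss in deployment and $r_h^{(b)}$ is a block score, that is, risk plus noise. For independent blocks and losses bounded by $M$, the selection error $\Delta_N$ is of order at most $\Lambda M\sqrt{\log N/B}$.

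The benchmark in \eqref{eq:li} is not $\min_hW(h)$. It includes the tail of the noise, which can exceed the whole edge and does not shrink as $B$ grows. Nor does \cite{li} have a lower bound matching \eqref{eq:li}. Its open problems \cite[\S13]{li} ask for a criterion that avoids the tail of noisy scores (item 4), for unbounded losses (item 1), for a finite-sample bound on dependent blocks (item 7), and for a converse to the canonical form (item 6).

\subsection{Three terms}
Suppose that losses have conditional root mean square at most $\sigma$, that regime risks are at most $\rho\sigma$ in size, and, for the moment, that the noise is a martingale difference. Put $n=Bb$ and $D=\log(\Lambda+B/\log N)$. We prove that the best achievable worst-case value of $\E[W(\hat h)-\min_hW(h)]$ is, up to absolute constants,
\[
\rho\sigma\,\min\Bigg\{1,\;
\underbrace{\sqrt{\frac{\log\Lambda}{b}}}_{\text{identification}}
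+\underbrace{\frac{\log\Lambda}{D}\,\arsinh\sqrt{\frac{D}{\rho^2b}}}_{\text{resolution}}
+\underbrace{\sqrt{\frac{\Lambda\log N}{\rho^2n}}}_{\text{search}}\Bigg\}.
\]
The last term corresponds to the information budget of \cite{li}. The first two are the cost of not seeing the state.

\begin{center}\small
\begin{tabularx}{\linewidth}{XXl}
\toprule
\textbf{Question}&\textbf{Answer}&\textbf{Where}\\
\midrule
Can the block-noise bias be reduced?&Yes, by the factor $\rho$&Lem.~\ref{lem:exchange}, Thm.~\ref{thm:cert}\\
Can it be reduced further?&No, at any sample size&Prop.~\ref{prop:lower}\\
Do heavy tails or volatility clustering change the rate?&No, under a conditional second-moment bound&Thm.~\ref{thm:main}\\
Are block scores enough?&No, however they are aggregated&Thm.~\ref{thm:scores}\\
How much history do noisy blocks need?&More than any power of $\Lambda$&Cor.~\ref{cor:history}\\
\bottomrule
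\end{tabularx}
\end{center}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{A sharp deployed-risk theorem} (Thm.~\ref{thm:main}). The benchmark is the true class optimum, and the upper and lower bounds agree in all six parameters.
\item \textbf{A criterion outside the tail-mean class} (Thm.~\ref{thm:cert}). A product over the periods of a block exchanges the unknown noise for a smaller one. This answers item 4 of \cite{li} and, for the new criterion and the class of Definition~\ref{def:class}, items 1 and 7.
\item \textbf{The dependence on the tail level} (Lem.~\ref{lem:extra}, Prop.~\ref{prop:lower}). Resolving a latent $1/\Lambda$ tail costs a factor $\log\Lambda$, and no less. Bounds obtained through the Wasserstein distance pay a factor $\Lambda$.
\item \textbf{A separation from the canonical form} (Thm.~\ref{thm:scores}). A rate-optimal procedure cannot make its selection through block scores. This limits any converse of the kind sought in item 6.
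\end{enumerate}

\subsection{The shape of the paper}
After the related work, \S\ref{sec:objects} defines the problem and \S\ref{sec:main} states the theorem. The rule is built in \S\ref{sec:upper} and the obstructions in \S\ref{sec:lower}. Section~\ref{sec:canon} draws the consequences for the canonical form, and \S\ref{sec:limits} lists what is left open. All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}

\textbf{Robust selection.} The model, the objective and the observation that score noise inflates the tail are from \cite{li}. The objective is a version in time of the latent-subpopulation risk of \cite{duchi}. Our search term is the order found at $b=1$ in \cite[Prop.~10.7]{li}; see \cite{agrawal} for tail-risk selection among independent arms. We reprove it for every $b$ and claim no novelty for it.

\textbf{Tails of observed losses.} Estimation and learning with CVaR are well understood, including under heavy tails and mixing \cite{bartl,mulumudi,lovas}. Those results concern the tail of an observed variable. Applied to block scores they address $\Delta_N$ in \eqref{eq:li} and leave its benchmark unchanged.

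\textbf{Tails of conditional means.} Nested simulation studies our functional under smoothness assumptions on the latent law \cite{gordy}. Liang et al.\ \cite{liang} reach the Monte Carlo rate there by randomising the number of replicates. Wang et al.\ \cite{wang} treat trimmed means and other functionals under Gaussian noise and regularity conditions. A backtest cannot resample a block, and its risk law may have atoms.

\textbf{Distributions of latent means.} The closest statistical result we know is that of Liu \cite[\S3.1]{liu}, which builds on work on binomial mixtures \cite{tian,vinayak}. For $B$ independent subjects with $b$ i.i.d.\ replicates of bounded variance, Liu finds the minimax Wasserstein error $B^{-1/2}\vee b^{-1}\vee(b\log B)^{-1/2}$ for the population law of the means. Multiplied by $\Lambda$, this bounds the error in one $\CV$. Our theorem has $\log\Lambda$ in place of that factor in the resolution term, and is sharp in $\rho$ and $N$ as well. It also covers dependent noise and means that move within a block, and the latter create the identification term. Our target is the realised path, so no population-sampling term arises.

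\textbf{Borrowed tools.} Evaluating the multi-affine extension of a binary statistic at real data is the device of \cite[\S3.1]{liu}. Lemma~\ref{lem:exchange} is a weak-signal, martingale form of it, related to McLeish's products \cite{mcleish} and to noise inversion in population recovery \cite{psw}. Band-limited smoothing comes from deconvolution \cite{stefanski}, and the soft truncation is Catoni's \cite{catoni}. Polynomial approximation paired with moment-matching priors is the method of \cite{lns,cailow}; see \cite{collier} for sparse vectors. At fixed $\Lambda$ and $N$ our resolution term interpolates between the rates $\log\log B/\log B$ and $(\log B)^{-1/2}$ that \cite{cailow} found for the normalised $\ell_1$ norm. The logarithm in Lemma~\ref{lem:extra} reflects a classical fact: a polynomial of degree $q$ needs a width of order $\log(1/\epsilon)/q$ to approximate a step to accuracy $\epsilon$ \cite{ey}.

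\section{The objects}\label{sec:objects}

There are $n=Bb$ periods in $B$ consecutive blocks, and a latent path $Z=(Z_t)$. Candidate $h\in\{1,\dots,N\}$ has observed loss $L_t(h)$ and regime risk $r_h(Z_t)$. Its \emph{block risk} and \emph{block score} are
\[
R_j(h)=\frac1b\sum_{t\in j}r_h(Z_t),\qquad \hat r_j(h)=\frac1b\sum_{t\in j}L_t(h),
\]
where $t\in j$ means that period $t$ lies in block $j$. For an integrable random variable $X$,
\begin{equation}\label{eq:ru}
\CV(X)=\inf_{\eta\in\mathbb R}\big\{\eta+\Lambda\,\E(X-\eta)_+\big\}.
\end{equation}
This functional is subadditive, and it is the largest expectation of $X$ under a change of measure with density at most $\Lambda$ \cite{ru,fs}. For a vector in $\mathbb R^B$ we apply it to a uniformly chosen coordinate. The worst-case deployed risk is
\begin{equation}\label{eq:W}
W(h)=\CV\big(R(h)\big)=\max\Big\{\sum_jw_jR_j(h):\ 0\le w_j\le\frac\Lambda B,\ \sum_jw_j=1\Big\}.
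\end{equation}
The recurrence axiom of \cite{li} makes $R^+(h)$ one of these weighted sums, so $R^+(h)\le W(h)$.

\begin{definition}[Admissible laws]\label{def:class}
Let $0<\rho\le1$ and $\sigma>0$, and let the lag $H$ divide $b$. Write $\mathcal G^h_t$ for the $\sigma$-field generated by $Z$ and the losses of $h$ up to time $t$. The class $\mathcal P$ consists of all laws under which, for every $h$ and $t$,
\[
|r_h(Z_t)|\le\rho\sigma,\qquad
\E[L_t(h)\mid\mathcal G^h_{t-H}]=r_h(Z_t),\qquad
\E[L_t(h)^2\mid\mathcal G^h_{t-H}]\le\sigma^2 .
\]
The subclass $\mathcal P_{\rm bd}$ requires in addition that $|L_t(h)|\le\sigma$.
\end{definition}

The path and the dependence between candidates are arbitrary. The conditional variance may depend on the state and on the past. For the PnL loss of positions in $[-1,1]$, the first condition follows from the weak-signal axiom of \cite{li} when $\sigma$ bounds the label's volatility in every state.

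The other two conditions are not consequences of the axioms. They do hold, for suitable $\rho$ and $\sigma$, in the two finite-sample settings of \cite{li}. One is sub-Gaussian $H$-dependent noise \cite[Thm.~7.5]{li}. The other is bounded losses with blocks independent given the path, which falls under $H=b$.

A \emph{selection rule} $\hat h$ is a possibly randomised function of the array $(L_t(h))$. Its \emph{regret} under a law is $\E[W(\hat h)-\min_hW(h)]$. Throughout, $2\le\Lambda\le B$ and $N\ge2$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only positive absolute constants.

\section{The price of a latent tail}\label{sec:main}

Define
\begin{equation}\label{eq:params}
A=\rho\sqrt{\frac bH},\qquad K=\frac{B}{\log N},\qquad D=\log(\Lambda+K),\qquad
s=\arsinh\frac{\sqrt D}{A},\qquad k=\frac Ds .
\end{equation}
Here $A$ is the signal-to-noise ratio of one block, and $K$ is the number of blocks per nat of search. The number $k$ is, up to a constant, the degree up to which polynomials of a block risk can be estimated. The rate is
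\begin{equation}\label{eq:rate}
\rate=\rate(N)=\min\Bigg\{1,\ \sqrt{\frac{H\log\Lambda}{b}}+\frac{\log\Lambda}{k}+\sqrt{\frac{\Lambda H\log N}{\rho^2n}}\Bigg\}.
\end{equation}

\begin{theorem}[Minimax deployed risk]\label{thm:main}
For all parameters as in \S\ref{sec:objects},
\[
\boxed{\;c\,\rho\sigma\,\rate\ \le\ \inf_{\hat h}\ \sup_{P\in\mathcal P}\ \E_P\Big[W(\hat h)-\min_hW(h)\Big]\ \le\ C\,\rho\sigma\,\rate\;}
\]
and the same holds with $\mathcal P_{\rm bd}$ in place of $\mathcal P$. Moreover, for each $\delta\in(0,1)$ there is a rule such that, under every $P\in\mathcal P$ and conditionally on the path, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
R^+(\hat h)\le\min_hW(h)+C\rho\sigma\,\rate(N/\delta)
\end{equation}
for every admissible future.
\end{theorem}

The resolution term has two regimes. When $A\ge\sqrt D$ it contributes a regret of order $\sigma\log\Lambda\,\sqrt{H/(bD)}$. When $A\le\sqrt D$ it contributes $\rho\sigma\log\Lambda\,\log(eD/A^2)/D$. It vanishes as $B\to\infty$, but only logarithmically.

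The identification term does not vanish. At $H=b$ it is of order one. Independence of the blocks is therefore not enough for any rule to beat an arbitrary choice by more than a constant factor, and some condition inside the block is needed.

\begin{remark}[The earlier guarantee can be kept]
Let $\widehat W$ be the criterion of \S\ref{sec:upper}, and consider an event on which $\Delta_N\le d_1$ and $\max_h|\widehat W(h)-W(h)|\le d_2$, for known $d_1,d_2$. The proof of \cite[Thm.~8.1]{li} shows that there $W(h)\le\CV(\hat r(h))+d_1\le\CV(r_h^{(b)})+2d_1$. So $\min\{\CV(\hat r(h))+d_1,\ \widehat W(h)+d_2\}$ bounds $W(h)$ from above. Its minimiser satisfies both \eqref{eq:li}, with $d_1$ for $\Delta_N$, and $R^+(\hat h)\le\min_hW(h)+2d_2$.
\end{remark}

\section{A criterion that reads inside the block}\label{sec:upper}

Fix a candidate and condition on the path. Take $H=1$; larger lags are reduced to this case by a random purge. Work in units of the ceiling:
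\[
x_t=\frac{L_t(h)}{\rho\sigma},\qquad u_t=\frac{r_h(Z_t)}{\rho\sigma}\in[-1,1],\qquad \bar u_j=\frac1b\sum_{t\in j}u_t .
\]
Given its past, $x_t$ has mean $u_t$ and second moment at most $\rho^{-2}=b/A^2$.

\subsection{Exchanging the noise}
Let $S_t$ be independent signs with means $u_t$, and put $V_j=b^{-1}\sum_{t\in j}S_t$. These variables appear only in the analysis. The noise in $V_j$ has variance at most $1/b$, while the noise in a block score can have variance $1/(\rho^2b)$. Yet the data give an unbiased estimate of the characteristic function of $V_j$.

\begin{lemma}[Noise exchange]\label{lem:exchange}
For $\zeta\in\mathbb C$ let
\[
F_j(\zeta)=\prod_{t\in j}\Big(\cos\frac\zeta b+i\,x_t\sin\frac\zeta b\Big).
\]
Write $\E_j$ for expectation given the path and the candidate's losses before block $j$. Then
\[
\E_jF_j(\zeta)=\E e^{i\zeta V_j},\qquad
\E_j|F_j(\zeta)|^2\le\exp\big(2|\operatorname{Im}\zeta|+|\zeta|^2/A^2\big).
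\]
\end{lemma}

The law of the noise does not enter. The cost is a variance that grows with the frequency, so only frequencies up to order $k$ can be used.

\subsection{The criterion}
Let $\psi(y)=\sgn(y)\log(1+|y|+y^2/2)$. For $\varepsilon>0$ put $\tau=1/(\varepsilon A)$ and define the truncated scores
\[
\tilde x_j=\tau\sum_{t\in j}\psi\Big(\frac{x_t}{\tau b}\Big).
\]

\begin{definition}[The criterion at $H=1$]\label{def:criterion}
Use the first of the following cases that applies.

(a) If $\rate=1$ or $k\le600\log\Lambda$, set $\widehat W=0$.

(b) If $D\le600\log\Lambda$, take $\varepsilon^2=\log\Lambda+\Lambda/K$ and set $\widehat W=\rho\sigma\,\CV(\tilde x)$.

(c) Otherwise take
\[
\varepsilon=K^{-1/4},\qquad\Omega=\frac{k}{300},\qquad m=\lceil\log\Lambda\rceil+1,\qquad\Gamma=e^{D/16},\qquad\lambda=\frac1{\Gamma\sqrt K}.
\]
Let $T$ have density proportional to $(\sin y/y)^{2m}$, let $U=2mT/\Omega$, and let $U_0$ be independent of $U$ with density $e^{-|y|/\tau}/(2\tau)$. Define
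\[
g_0(y)=\E(y+U+U_0)_+,\qquad
\gamma(\omega)=\frac{\tau^2\,\E e^{i\omega U}}{2\pi(1+\tau^2\omega^2)} .
\]
If $s\le1$ let $F_j^*=F_j$. If $s>1$ let $F_j^*$ be the Taylor polynomial of $F_j$ at $0$ of degree $d=\lceil6\Omega\rceil$. With $\psi$ applied separately to real and imaginary parts, set
\begin{align*}
\hat\varphi(\omega)&=\frac1{\lambda B}\sum_j\psi\big(\lambda F^*_j(\omega)\big),\\
\widehat G(\eta)&=\frac1B\sum_jg_0(\tilde x_j-\eta)-\operatorname{Re}\int_{-\Omega}^{\Omega}\gamma(\omega)e^{-i\omega\eta}\hat\varphi(\omega)\,d\omega,\\
\widehat W&=\rho\sigma\,\inf_{\eta\in\mathbb R}\big\{\eta+\Lambda\widehat G(\eta)\big\}.
\end{align*}
\end{definition}

In case (c) the sum in $\widehat G$ reads the scores through a hinge so smooth that their noise hardly matters. The integral then sharpens the hinge, using the products. The result estimates the $\CV$ of $V_J+U$, with $J$ a uniform block. By subadditivity, the smoothing variable $U$ costs only its own $\CV$, which is of order $\log\Lambda/k$.

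\begin{theorem}[Accuracy of the criterion]\label{thm:cert}
Let $N\ge2$ be any real tuning parameter and let $p=2\log N$. For every $H$ there is a statistic $\widehat W(h)$, computed from the losses of $h$ and independent coins, such that under every $P\in\mathcal P$
\[
\E\big[\,|\widehat W(h)-W(h)|^p\,\big|\,Z\big]^{1/p}\le C\rho\sigma\,\rate(N).
\]
For $H=1$ it is the statistic of Definition~\ref{def:criterion}.
\end{theorem}

The rule of Theorem~\ref{thm:main} selects a minimiser of $\widehat W$.

\section{Why no rule does better}\label{sec:lower}

\begin{proposition}[Each term is necessary]\label{prop:lower}
The worst-case regret over $\mathcal P_{\rm bd}$ of every selection rule is at least $c\rho\sigma\min\{1,y\}$ for each of
\[
\text{(i) }y=\sqrt{\frac{H\log\Lambda}{b}},\qquad
\text{(ii) }y=\frac{\log\Lambda}{k},\qquad
\text{(iii) }y=\sqrt{\frac{\Lambda H\log N}{\rho^2n}} .
\]
\end{proposition}

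In (i) a rapidly changing state looks exactly like noise, although the future can replay a state and cannot replay noise. In (iii) only $n/\Lambda$ periods separate the candidates.

For (ii) we need two risk laws that share many moments but whose $1/\Lambda$ tails differ by order $\log\Lambda/k$. The next lemma supplies them. It imitates an atom at zero by a signed measure that lies almost entirely below $-a$.

\begin{lemma}[One-sided extrapolation]\label{lem:extra}
Let $q\ge m\ge9$ be integers with $q$ odd, and let $a=m/(1000q)$. There is a signed measure $\nu$ on $[-1,1]$ such that $\int f\,d\nu=f(0)$ for every polynomial $f$ of degree at most $q$, and
\[
|\nu|([-1,1])\le e^{3m},\qquad\int(x+a)_+\,d|\nu|(x)\le\frac{a\,e^{-3m}}{32}.
\]
\end{lemma}

At $H=1$ the laws used for (ii) and (iii) have i.i.d.\ losses within each block, given the path. So \eqref{eq:rate} is also the sharp rate for i.i.d.\ replicates whenever its first term is not the largest.

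The hard laws can be realised as markets in the sense of \cite{li}. Their paths need not be stationary, so we read the persistence axiom with coherence time $\ell$ as
\begin{equation}\label{eq:persist}
\Var\sum_{t\in I}f(Z_t)\le(2\ell-1)\sum_{t\in I}\Var f(Z_t)
\end{equation}
for every interval $I$ and every bounded $f$.

\begin{proposition}[The hard laws are markets]\label{prop:market}
Suppose $2\ell-1\ge b$ and $\log N\le\sqrt B$. The lower bound of Theorem~\ref{thm:main} holds over laws in $\mathcal P_{\rm bd}$ that satisfy the five axioms of \cite{li} with constants $(\Lambda,b,\ell,\rho)$ and zero defect, with the PnL loss $-h(X_t)Y_t$ and $|h|\le1$. It holds there even for rules that see all features $X_t$ and labels $Y_t$.
\end{proposition}

The first condition includes $b=\ell$, the scale of the worked examples in \cite{li}.

\section{What becomes of the canonical form}\label{sec:canon}

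Stage S3 of \cite{li} reduces each block to its score and then takes a tail mean. The next theorem shows that the reduction already loses the rate, whatever follows it.

\begin{theorem}[Block scores are not enough]\label{thm:scores}
Let a selection rule depend on the data only through the scores $(\hat r_j(h))$. For every $B\ge\Lambda$ and $N\ge2$, its worst-case regret is at least
\[
c\,\sigma\min\Big\{\rho,\sqrt{\frac{\Lambda H}{b}}\Big\}\quad\text{over }\mathcal P,
\qquad
c\,\sigma\min\Big\{\rho,\sqrt{\frac{H\log\Lambda}{b}}\Big\}\quad\text{over }\mathcal P_{\rm bd}.
\]
If $b\ge2H$, the same holds for scores computed after purging the first $H$ periods of each block.
\end{theorem}

\begin{corollary}[Separation]\label{cor:sep}
Fix $b\ge\Lambda H/\rho^2$ and all other parameters except $B$. For all large $B$, the worst-case regret of every rule based on block scores is at least $c\sqrt{\Lambda/\log\Lambda}/\rho$ times the minimax regret over $\mathcal P$. Over $\mathcal P_{\rm bd}$ the ratio is at least $c/\rho$.
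\end{corollary}

This is consistent with the necessity statement of \cite{li}, which compares contiguous blocks with shuffled folds and with the mean. Our rule uses contiguous blocks too. What the corollary excludes is that optimal procedures factor through the scores of those blocks.

The search budget changes as well. The charge in \cite{li} is polynomial in $\Lambda$, and it is derived for location families or with the state observed. Without such help, noisy blocks cost much more.

\begin{corollary}[The history that noisy blocks need]\label{cor:history}
There are absolute constants $c,\alpha_0>0$ with the following property. Let $A\le1$ and $0<\alpha\le\alpha_0$. If some rule has regret at most $\alpha\rho\sigma$ throughout $\mathcal P_{\rm bd}$, then
\[
B\ge\tfrac12\,y^{y/2}\log N,\qquad y=\frac{c\log\Lambda}{\alpha}.
\]
\end{corollary}

The daily calibration of \cite{li}, with $\rho=0.1$, $b=60$ and $H=1$, has $A\approx0.77$.

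\section{Limitations and open problems}\label{sec:limits}

\textbf{1. Constants.} The constants are absolute but far from optimal, and we report no experiments. With a hundred blocks, Definition~\ref{def:criterion} never reaches case (c). We claim no numerical gain at that sample size.

\textbf{2. Persistence.} The upper bound does not use the coherence time. The lower bound for the resolution term uses states that last a whole block. If $\ell\ll b$, or if the path follows a known chain, a smaller rate may be possible.

\textbf{3. Very long lists.} Theorem~\ref{thm:main} holds for every $N$, but Proposition~\ref{prop:market} assumes $\log N\le\sqrt B$. The weak-signal axiom bounds the joint predictability of all candidates, whereas $\mathcal P$ bounds each separately. For longer lists our market examples give the resolution term only with $\log B$ in place of $D$.

\textbf{4. Scope.} We treat selection from a fixed list, with $\Lambda\ge2$ and with $\rho$, $\sigma$ and $H$ declared. Noise that is predictable at every lag is not covered. The stages of representation, fitting and sizing are left as they are in \cite{li}.

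\section{Conclusion}
Selecting for the worst admissible future has three costs. Search is paid at a square-root rate in the length of the history, resolution at a logarithmic rate, and identification cannot be paid with history at all. A rule that multiplies the losses within each block attains all three at once. A rule that only averages them does not.

\appendix
\section{Proofs}\label{app:proofs}

By scaling we take $\sigma=1$. The third term of \eqref{eq:rate} equals $\sqrt{\Lambda/K}/A$, and $\sinh s=\sqrt D/A$.

\subsection{The upper bound}
Everything in this subsection is conditional on the path, and $\|\cdot\|_p$ is the $L^p$ norm with $p=2\log N>1$.

\begin{lemma}\label{lem:conc}
(a) If $v\ge0$ and $\E e^{\pm X_i}\le e^v$ for $i\le l$, then $\|\max_i|X_i|\|_p\le v+\log(2l)+p$.

(b) If $X$ has conditional mean $\mu$ and conditional second moment at most $v$, then for $\lambda>0$ the conditional mean of $e^{\pm(\psi(\lambda X)-\lambda\mu)}$ is at most $e^{\lambda^2v/2}$.

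(c) Let $\varepsilon^2=\log\Lambda+\Lambda/K$. Suppose that a random $z\in\mathbb R^B$ satisfies $\E\exp(\pm\sum_{j\in I}z_j)\le e^{|I|\varepsilon^2/2}$ for every set $I$ of blocks. Then for $u\in\mathbb R^B$ and $\tau>0$,
\[
\|\CV(u+\tau z)-\CV(u)\|_p\lesssim\tau\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
(a) By a union bound, $\PP(\max_i|X_i|>v+\log(2l)+y)\le e^{-y}$. A standard exponential variable has $L^p$ norm at most $p$.

(b) Since $(1+y+y^2/2)(1-y+y^2/2)\ge1$, we have $e^{\pm\psi(y)}\le1\pm y+y^2/2$ for all real $y$. Take expectations and use $1+y\le e^y$.

(c) Let $l=\lfloor B/\Lambda\rfloor\ge B/(2\Lambda)$. The weights in \eqref{eq:W} are at most $1/l$, so they are mixtures of uniform weights on sets of size $l$. The difference is therefore at most $(\tau/l)\max_{|I|=l}|\sum_{j\in I}z_j|$ in absolute value. There are at most $(2e\Lambda)^l$ such sets. By (a), the norm is at most $\tau(\varepsilon^2/2+\log(2e\Lambda)+6\Lambda/K)$.
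\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Put $\theta=\zeta/b$. Given the past, the factor at time $t$ has mean $\cos\theta+iu_t\sin\theta=\E e^{i\theta S_t}$. This is deterministic and has modulus at most $e^{|\operatorname{Im}\theta|}$. The factor has conditional variance at most $|\sin\theta|^2b/A^2$, and $|\sin\theta|\le|\theta|e^{|\operatorname{Im}\theta|}$. Its conditional second moment is thus at most $e^{2|\operatorname{Im}\theta|}(1+|\theta|^2b/A^2)$. Both claims follow by conditioning successively on the $b$ periods.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
First let $H=1$, and measure errors in units of $\rho$. Put $z_j=(\tilde x_j-\bar u_j)/\tau$. Lemma~\ref{lem:conc}(b), applied period by period with the multiplier $1/(\tau b)$, gives
\begin{equation}\label{eq:z}
\E_je^{\pm z_j}\le\exp\frac1{2\tau^2A^2}=e^{\varepsilon^2/2}.
\end{equation}

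\emph{Case (a).} The error is at most $1$, and $\rate\ge1/600$.

\emph{Case (b).} By \eqref{eq:z} and Lemma~\ref{lem:conc}(c), the error is $\lesssim\varepsilon/A\le(\sqrt{\log\Lambda}+\sqrt{\Lambda/K})/A$. Here $k>600\log\Lambda\ge D$, so $s<1$ and
\[
\frac{\sqrt{\log\Lambda}}A\le\sinh s\le2s=\frac{2D}k\lesssim\frac{\log\Lambda}k .
\]

\emph{Case (c).} Now $D$ and $k$ both exceed $600\log\Lambda$. Hence
\begin{equation}\label{eq:regime}
\Lambda\le e^{D/16},\qquad K\ge e^D/2,\qquad\Omega\ge2\log\Lambda>1,\qquad s\le D/32 .
\end{equation}
Since $\sinh s\le se^s$, also
\begin{equation}\label{eq:A}
\frac1A=\frac{\sinh s}{\sqrt D}\le\frac{\sqrt D\,e^{D/32}}k .
\end{equation}

\emph{Step 1: the smoothed target.} Let $J$ be a uniform block, with $J$, $U$ and the signs independent, and put $W'=\CV(V_J+U)$. Given $J$, both $V_J-\bar u_J$ and $U$ have mean zero. Jensen's inequality in \eqref{eq:ru} and subadditivity give
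\[
0\le W'-\CV(\bar u)\le\CV(V_J-\bar u_J)+\CV(U).
\]
For $y>0$ and any $X$, the dual representation gives $e^{y\,\CV(X)}\le\Lambda\,\E e^{yX}$. Hoeffding's lemma gives $\E e^{y(V_J-\bar u_J)}\le e^{y^2/(2b)}$. Optimising over $y$ bounds the first term by $\sqrt{2\log\Lambda/b}$.

The normalising integral for $T$ is at least $2(\sin1)^{2m}$. As $m\ge2$ and $4\sin1>e$,
\[
\E(T-4)_+\le\frac1{2(\sin1)^{2m}}\int_4^\infty y^{1-2m}\,dy\le4e^{-2m}\le\frac1\Lambda .
\]
So $\CV(T)\le5$ by \eqref{eq:ru}, and
\begin{equation}\label{eq:bias}
0\le W'-\CV(\bar u)\le\sqrt{\frac{2\log\Lambda}b}+\frac{10m}\Omega\lesssim\rate .
\end{equation}

\emph{Step 2: splitting the hinge.} Write $G(\eta)=\E(V_J+U-\eta)_+$. By \eqref{eq:ru},
\begin{equation}\label{eq:sup}
|\widehat W/\rho-W'|\le\Lambda\sup_\eta|\widehat G(\eta)-G(\eta)| .
\end{equation}
A direct calculation gives
\[
\E(y+U_0)_+-y_+=\frac\tau2e^{-|y|/\tau}=\frac1{2\pi}\int\frac{\tau^2e^{i\omega y}}{1+\tau^2\omega^2}\,d\omega .
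\]
The Fourier transform of $(\sin y/y)^{2m}$ is supported in $[-2m,2m]$, so $\gamma$ is supported in $[-\Omega,\Omega]$. With $\varphi(\omega)=\E e^{i\omega V_J}$ we obtain
\begin{equation}\label{eq:split}
G(\eta)=\frac1B\sum_j\E g_0(V_j-\eta)-\int_{-\Omega}^{\Omega}\gamma(\omega)e^{-i\omega\eta}\varphi(\omega)\,d\omega .
\end{equation}
We shall use the bounds
\[
\int|\gamma|\le\frac\tau2,\qquad|\gamma(\omega)|\le\frac1{2\pi\omega^2},\qquad0\le g_0'\le1,\qquad0\le g_0''\le\frac1{2\tau}.
\]

\emph{Step 3: the sum.} Since $\Var V_j\le1/b\le1/A^2$,
\[
|\E g_0(V_j-\eta)-g_0(\bar u_j-\eta)|\le\frac1{4\tau A^2}=\frac{\tau\varepsilon^2}4 .
\]
Also $|g_0'(y+\tau v)-g_0'(y)|\le\min\{|v|/2,1\}\le2\tanh|v|$. Integrating in $v$,
\[
\big|g_0(\tilde x_j-\eta)-g_0(\bar u_j-\eta)-\tau z_j\,g_0'(\bar u_j-\eta)\big|\le2\tau\log\cosh z_j .
\]
We have $g_0'(\bar u_j-\eta)=\PP(\bar u_j>\eta-U-U_0)$. As a vector in $j$, this is a mixture of indicators of the level sets $\{j:\bar u_j>y\}$. These sets are deterministic, and at most $B$ of them are distinct and non-empty. So, uniformly in $\eta$, the sums in $\widehat G$ and in \eqref{eq:split} differ by at most
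\[
\frac{\tau\varepsilon^2}4+\frac\tau B\max_{I}\Big|\sum_{j\in I}z_j\Big|+\frac{2\tau}B\sum_j\log\cosh z_j ,
\]
where $I$ runs over the level sets. By \eqref{eq:z}, both $\exp(\pm\sum_{j\in I}z_j)$ and $\prod_j\cosh z_j$ have mean at most $e^{B\varepsilon^2/2}$. By Lemma~\ref{lem:conc}(a), the display has $L^p$ norm
\[
\lesssim\tau\Big(\varepsilon^2+\frac{\log(2B)+p}B\Big)\lesssim\frac\tau{\sqrt K}.
\]
Here we used $p/B=2/K$ and $1\le K\le B/\log2$.

\emph{Step 4: the size of the products.} We claim that $\E_j|F_j^*(\omega)|^2\le\Gamma^2$ for real $|\omega|\le\Omega$.

If $s\le1$, then $\Omega/A=\sqrt D\sinh s/(300s)\le\sqrt D/150$, and Lemma~\ref{lem:exchange} gives the claim.

If $s>1$, put $\varrho=A\sqrt D/300=D/(300\sinh s)$. Then $\varrho\le D/300$ and $1\le\Omega/\varrho=\sinh s/s\le e^s$. Apply Cauchy's formula on $|\zeta|=\varrho$, Minkowski's inequality and Lemma~\ref{lem:exchange}. The $l$-th Taylor coefficient of $F_j$ then has conditional $L^2$ norm at most
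\[
\varrho^{-l}\exp\big(\varrho+\varrho^2/(2A^2)\big)\le\varrho^{-l}e^{2D/300}.
\]
Since $d\le7\Omega$ and $s\Omega=D/300$, the conditional $L^2$ norm of $F_j^*(\omega)$ is at most
\[
(d+1)\,e^{sd+2D/300}\le e^{2sd+2D/300}\le e^{16D/300}\le\Gamma .
\]

\emph{Step 5: the integral.} By Lemma~\ref{lem:exchange}, $\E_jF_j^*(\omega)$ is deterministic. It is $\E e^{i\omega V_j}$ if $s\le1$, and the Taylor polynomial of that function if $s>1$ (by Cauchy's formula and Fubini's theorem). Let $\varphi^*(\omega)$ be its average over $j$. Parts (b) and (a) of Lemma~\ref{lem:conc}, applied to real and imaginary parts, give
\[
\|\hat\varphi(\omega)-\varphi^*(\omega)\|_p\le\frac{2\,(B\lambda^2\Gamma^2/2+\log2+p)}{\lambda B}\le\frac{7\Gamma}{\sqrt K}.
\]
By Minkowski's inequality, $\int|\gamma|\,|\hat\varphi-\varphi^*|$ has $L^p$ norm $\lesssim\tau\Gamma/\sqrt K$.

If $s\le1$ then $\varphi^*=\varphi$. Otherwise $|V_j|\le1$ gives $|\varphi^*(\omega)-\varphi(\omega)|\le|\omega|^{d+1}/(d+1)!$, so
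\[
\int|\gamma|\,|\varphi^*-\varphi|\le\frac{\Omega^d}{(d+1)!}\le\frac1\Omega\Big(\frac{e\Omega}{d+1}\Big)^{d+1}\le\frac{2^{-d}}\Omega\le\frac1{\Lambda\Omega}.
\]

\emph{Step 6: assembly.} Recall that $\tau=K^{1/4}/A$. By \eqref{eq:sup}, Steps 3 and 5, \eqref{eq:regime} and \eqref{eq:A},
\[
\|\widehat W/\rho-W'\|_p\lesssim\frac{\Lambda\Gamma}{AK^{1/4}}+\frac1\Omega
\lesssim\frac{\sqrt D\,e^{-3D/32}+1}k\lesssim\frac1k .
\]
With \eqref{eq:bias}, this proves the theorem for $H=1$.

\emph{General $H$.} Cut each block into $b'=b/H$ cells of $H$ periods, and number all cells consecutively. Let $\bar L_i$ and $\bar r_i$ be the averages of the loss and the risk over cell $i$. Draw independent fair bits $\xi_0,\xi_1,\dots$ and put
\[
a_i=\xi_i(1-\xi_{i-1}),\qquad L_i'=4a_i\bar L_i,\qquad r_i'=4a_i\bar r_i .
\]
Condition on the bits. If $a_i=1$ then $a_{i-1}=0$, so the earlier values of $L'$ depend only on periods more than $H$ before every period of cell $i$. Given its past, $L_i'$ therefore has mean $r_i'$ and second moment at most $16$, and $|r_i'|\le4\rho$. This is Definition~\ref{def:class} with lag $1$, block length $b'$, scale $4$ and the same $\rho$, and it has the same $\rate$. Let $\widehat W$ be the criterion computed from $L'$. It estimates $\CV(R')$ to within $C\rho\rate$ in $L^p$, where $R_j'$ is the block average of $r'$.

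If $\rate=1$ then $\widehat W=0$ and there is nothing more to prove. Otherwise we compare $R'$ with $R$, using $R_j'-R_j=b'^{-1}\sum_{i\in j}(4a_i-1)\bar r_i$. The summands are centred and lie in intervals of length at most $4\rho$. Those with even $i$ are independent, as are those with odd $i$. The Cauchy--Schwarz inequality and Hoeffding's lemma give, for every set $I$ of blocks and real $y$,
\[
\E\exp\Big(y\sum_{j\in I}(R_j'-R_j)\Big)\le\exp\big(4y^2\rho^2|I|/b'\big).
\]
Apply Lemma~\ref{lem:conc}(c) with $\tau=\sqrt8\,\rho/(\varepsilon\sqrt{b'})$ and $z=(R'-R)/\tau$. Since $A\le\sqrt{b'}$,
\[
\|\CV(R')-W\|_p\lesssim\rho\,\frac{\sqrt{\log\Lambda}+\sqrt{\Lambda/K}}{\sqrt{b'}}\le\rho\,\rate .\qedhere
\]
\end{proof}

\subsection{The lower bounds}
It suffices to treat $H=1$. Given a law with lag $1$ and block length $b/H$, repeat every state and every loss $H$ times. The result is admissible with lag $H$, and has the same block risks, block scores and information. A \emph{coin} is a $\pm1$ variable. Coins at different times are independent given the path.

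\begin{lemma}[Planting]\label{lem:plant}
If $P_1,\dots,P_N,Q$ are laws of the data with $1+\chi^2(P_i\|Q)\le N^{1/8}$ for every $i$, then every rule satisfies $N^{-1}\sum_iP_i(\hat h=i)\le3/4$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $P_i(\hat h=i)\le Q(\hat h=i)+\big(Q(\hat h=i)(N^{1/8}-1)\big)^{1/2}$. The average over $i$ is at most $1/N+\sqrt{(N^{1/8}-1)/N}$. Finally $(N^{1/8}-1)/N\le\frac18N^{-7/8}\log N\le1/(7e)<1/16$.
\end{proof}

\begin{lemma}[Twins]\label{lem:twin}
Consider two admissible laws for a single loss sequence $(L_t)$. Under the first the risk is identically zero. Under the second the block risks are i.i.d.\ and symmetric, with $\PP(R_1\ge\delta)\ge c_0/\Lambda$ for some $0<\delta\le\rho$.

If the sequence has the same distribution under both laws, every rule has worst-case regret at least $c'\delta$, where $c'>0$ depends only on $c_0$. If only the vector of block scores has the same distribution, the conclusion holds for rules based on block scores. When $|L_t|\le1$, the worst case may be taken over $\mathcal P_{\rm bd}$.
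\end{lemma}

\begin{proof}
Work first under the second law, and let $l=\lfloor\Lambda\rfloor\ge2$. Choose a uniform set of $l$ blocks and take the index of its largest risk. Each index is chosen with probability at most $l/B\le\Lambda/B$, so these probabilities are admissible weights in \eqref{eq:W}. The same applies to $-R$. Hence
\[
\CV(R)+\CV(-R)\ge\delta\,\Phi ,
\]
where $\Phi\in[0,1]$ is the fraction of $l$-sets containing both a risk $\ge\delta$ and a risk $\le0$. Since $l-1\ge\Lambda/3$, we have $\E\Phi\ge\frac12(1-e^{-c_0/3})=:4c_1$. So $\PP(\Phi\ge2c_1)\ge2c_1$, and by symmetry $\PP(\CV(R)\ge c_1\delta)\ge c_1$.

Put $\delta'=c_1\delta/2$. Give candidate $1$ the loss $(L_t-\delta')/2$ and all the others the loss $0$. Both resulting laws are admissible. The probability $y$ that the rule rejects candidate $1$ is the same under both. Under the first, $W(1)=-\delta'/2$ and the regret is $y\delta'/2$. Under the second, $W(1)\ge\delta'/2$ with probability at least $c_1$, so the regret is at least $(c_1-y)\delta'/2$. The two regrets sum to at least $c_1\delta'/2$.
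\end{proof}

We also need a standard estimate for the mean $\bar S$ of $b$ independent fair signs:
\begin{equation}\label{eq:anti}
\PP\Big(\bar S\ge\tfrac15\min\{1,\sqrt{\log\Lambda/b}\}\Big)\ge e^{-3}/\Lambda .
\end{equation}
To see it, split the signs into $l=\min\{b,\lceil\frac13\log\Lambda\rceil\}$ groups of size at least $b/(2l)$. By the Paley--Zygmund inequality and symmetry, a group's sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. All groups do so with probability at least $e^{-3l}\ge e^{-3}/\Lambda$, and then $\bar S\ge\sqrt{l/(8b)}$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}, parts (i) and (iii)]
(i) Under the first law the losses are fair coins. Under the second the states $Z_t$ are independent fair signs, and $L_t$ is a coin with mean $\rho Z_t$. Unconditionally, the losses are independent fair coins in both cases. Apply Lemma~\ref{lem:twin} and \eqref{eq:anti}.

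(iii) Call $l=\lceil B/\Lambda\rceil\le2B/\Lambda$ fixed blocks stressed, and put $\delta=\min\{\rho,\sqrt{\log N/(8lb)}\}$. In each unstressed period all candidates share one coin with mean $-\rho$. In each stressed period they have independent coins. Under $Q$ these are all fair. Under $P_i$ the coin of candidate $i$ has mean $-\delta$ and the others are fair.

Under $P_i$ we have $W(i)=-\delta$ and $W(h)=0$ for $h\ne i$. Also $1+\chi^2(P_i\|Q)=(1+\delta^2)^{lb}\le N^{1/8}$. By Lemma~\ref{lem:plant}, the regret under some $P_i$ is at least $\delta/4\gtrsim\min\{\rho,\sqrt{\Lambda\log N/n}\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Take the nodes $y_i=-a(1+i/m)$ for $0\le i<m$, which lie in $[-2a,-a]$. Let $w_i$ be the Lagrange weights for extrapolating from these nodes to $0$. Then
\[
\sum_i|w_i|=\sum_i\prod_{l\ne i}\frac{m+l}{|l-i|}\le\sum_i\frac{(2m)^{m-1}}{i!\,(m-1-i)!}=\frac{(4m)^m}{4\,m!}\le\frac{e^{3m}}4 .
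\]
Let $P$ be a real polynomial of degree at most $2q$ with $|P|\le1$ on $[-1,1]$. Bernstein's growth inequality \cite[Ch.~4]{dl} states that $|P(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^{2q}$ for complex $z$. Since $|z|+\sqrt{|z|^2+1}\le e^{|z|}$, this gives $|P(z)|\le e^{2q|z|}$.

Put $\Pi(z)=\prod_i(z-y_i)$. Hermite's remainder formula on the circle $|z|=m/q=1000a$ gives
\[
\Big|P(0)-\sum_iw_iP(y_i)\Big|=\frac1{2\pi}\Big|\oint\frac{P(z)\,\Pi(0)}{z\,\Pi(z)}\,dz\Big|\le e^{2m}\Big(\frac2{998}\Big)^m\le e^{-4m}.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_0$ on $[-1,1]$ of total variation at most $e^{-4m}$ such that
\[
P(0)=\sum_iw_iP(y_i)+\int P\,d\nu_0\qquad\text{whenever }\deg P\le2q .
\]
Because $q$ is odd, $\phi(x)=\sin(q\arcsin x)/(qx)$ is a polynomial of degree $q-1$. It satisfies $\phi(0)=1$, and $|\phi(x)|\le1$ and $|x\phi(x)|\le1/q$ on $[-1,1]$. Define
\[
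\nu=\sum_iw_i\phi(y_i)\delta_{y_i}+\phi\,\nu_0 .
\]
Taking $P=f\phi$ shows that $\int f\,d\nu=f(0)$ when $\deg f\le q$. The total variation of $\nu$ is at most $e^{3m}/4+e^{-4m}\le e^{3m}$. The function $(x+a)_+$ vanishes at the nodes, so
\[
\int(x+a)_+\,d|\nu|\le\Big(\frac1q+a\Big)e^{-4m}=a\Big(1+\frac{1000}m\Big)e^{-4m}\le\frac{a\,e^{-3m}}{32},
\]
where the last step uses $m\ge9$.
\end{proof}

\begin{lemma}[Matching moments hides a block]\label{lem:tv}
Suppose $D\ge1$, and let $\mu_0,\mu_1$ be probability laws on $[-1,1]$ whose moments agree up to an order $q\ge25k$. Let $M_i$ be the law of $b$ coins with common mean $\rho\theta$, where $\theta\sim\mu_i$. Then $\mathrm{TV}(M_0,M_1)\le1/(8K)$.
\end{lemma}

\begin{proof}
For an event $E\subset\{\pm1\}^b$, let $\Psi(z)=\sum_{y\in E}\prod_t\frac12(1+\rho zy_t)$. Then $M_i(E)=\int\Psi\,d\mu_i$, and for complex $z$
\[
|\Psi(z)|\le\Big(\frac{|1+\rho z|+|1-\rho z|}2\Big)^b .
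\]
If $z=\cos v$ with $|\operatorname{Im}v|\le s$, then $\rho z$ lies in the filled ellipse with semi-axes $\rho\cosh s$ and $\rho\sinh s$. As $\rho\le1$, this is contained in the one with semi-axes $(1+\rho^2\sinh^2s)^{1/2}$ and $\rho\sinh s$, whose foci are $\pm1$. So on this strip $f(v)=\Psi(\cos v)$ satisfies
\[
|f(v)|\le(1+\rho^2\sinh^2s)^{b/2}\le e^{D/2}.
\]
By Cauchy's estimate, $|f^{(l)}|\le(l/s)^le^{D/2}$ on the real line.

Favard's theorem \cite[Ch.~7]{dl} states that a $2\pi$-periodic function with a bounded $l$-th derivative is uniformly within $\frac\pi2(q+1)^{-l}\|f^{(l)}\|_\infty$ of a trigonometric polynomial of degree at most $q$. Take $l=\lceil8D\rceil\le9D$. Since $qs\ge25D\ge el$, the distance is at most $\frac\pi2e^{-15D/2}$.

As $f$ is even, the approximant may be taken even, and it is then a polynomial of degree at most $q$ in $\cos v$. That polynomial has the same integral under $\mu_0$ and $\mu_1$. Therefore $|M_0(E)-M_1(E)|\le\pi e^{-15D/2}\le e^{-D}/8\le1/(8K)$.
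\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}, part (ii)]
Put $C_0=240e^{27}$. From $s\le\sqrt D/A$ and $D\ge\log\Lambda$ we get
\[
\frac{\log\Lambda}k\le\frac{\sqrt{\log\Lambda}}A\le\frac{\Lambda^{1/4}}A .
\]
If $K\le C_0\sqrt\Lambda$, the right side is at most $\sqrt{C_0}\sqrt{\Lambda/K}/A$, and part (iii) suffices. So assume $K>C_0\sqrt\Lambda$. In particular $D\ge1$.

\emph{The priors.} Let $m=\lceil\frac16\log\Lambda\rceil+8$ and $\vartheta=e^{-3m}$. Then
\begin{equation}\label{eq:theta}
e^{-27}\Lambda^{-1/2}\le\vartheta\le\min\{\Lambda^{-1/2},1/24\},\qquad\vartheta B\ge240\log N .
\end{equation}
Let $q$ be the least odd integer that is at least $\max\{m,25k\}$, and take $a$ and $\nu=\nu_+-\nu_-$ from Lemma~\ref{lem:extra}. Note that $a\gtrsim\min\{1,\log\Lambda/k\}$. Put $v=1-\vartheta\,\nu_+([-1,1])\ge0$ and
\[
\mu_0=\vartheta\nu_++v\,\delta_{-a},\qquad
\mu_1=\vartheta(\delta_0+\nu_-)+v\,\delta_{-a},\qquad
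\bar\mu=\tfrac12(\mu_0+\mu_1).
\]
The difference $\mu_1-\mu_0=\vartheta(\delta_0-\nu)$ annihilates all polynomials of degree at most $q$. So these are probability laws, and Lemma~\ref{lem:tv} applies. With $\bar M=\frac12(M_0+M_1)$,
\[
\chi^2(M_0\|\bar M)=\sum_y\frac{(M_0(y)-M_1(y))^2}{2(M_0(y)+M_1(y))}\le\mathrm{TV}(M_0,M_1)\le\frac1{8K}.
\]

\emph{The laws.} In block $j$ candidate $h$ has coins with mean $\rho\theta_j(h)$, independent across candidates. Put $\beta=B/\Lambda$ and $j_0=\lceil(\beta-\vartheta B/12)_+\rceil\le2B/3$. In the first $j_0$ blocks set $\theta_j(h)=0$ for all $h$. In the remaining blocks the $\theta_j(h)$ are independent. Under $Q$ they all have law $\bar\mu$. Under $P_i$ those of candidate $i$ have law $\mu_0$ and the others have law $\bar\mu$.

The laws of the data satisfy $1+\chi^2(P_i\|Q)\le e^{B/(8K)}=N^{1/8}$. By Lemma~\ref{lem:plant} there is an $i$ with $P_i(\hat h\ne i)\ge1/4$. Work under this $P_i$.

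\emph{The other candidates.} For $h\ne i$, the number of $j>j_0$ with $\theta_j(h)=0$ is binomial with mean at least $\vartheta B/6$. By Chernoff's bound and \eqref{eq:theta}, it is below $\vartheta B/12$ with probability at most $e^{-\vartheta B/48}\le N^{-5}$. Otherwise $h$ has at least $\beta$ blocks of risk zero, and $W(h)\ge0$. Thus $W(h)\ge0$ for all $h\ne i$, except with probability $N^{-4}\le1/16$.

\emph{The planted candidate.} Let $f=\min\{1,\vartheta\Lambda/24\}$. By \eqref{eq:theta}, $f\gtrsim1$ and $\Lambda\vartheta^2\le f$. Either $j_0=0$ or $\beta-j_0\ge\vartheta B/12-1\ge\vartheta B/24$. In both cases $1-j_0/\beta\ge f$. Taking $\eta=-\rho a$ in \eqref{eq:ru},
\[
\frac{W(i)}\rho\le-fa+\frac1\beta\sum_{j>j_0}\big(\theta_j(i)+a\big)_+ .
\]
By Lemma~\ref{lem:extra}, the last term has mean at most $\Lambda\vartheta^2a/32\le fa/32$. By Markov's inequality, $W(i)\le-\rho fa/2$ except with probability $1/16$.

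With probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$, therefore, $W(\hat h)-W(i)\ge\rho fa/2$. The regret is $\gtrsim\rho\min\{1,\log\Lambda/k\}$.
\end{proof}

\subsection{The main theorem and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Proposition~\ref{prop:lower}, since $\rate$ is at most three times the largest of the three quantities $\min\{1,y\}$, and $\mathcal P_{\rm bd}\subset\mathcal P$.

For the upper bound let $\hat h$ minimise $\widehat W$. Then
\[
W(\hat h)-\min_hW(h)\le2\max_h|\widehat W(h)-W(h)| .
\]
By Theorem~\ref{thm:cert}, the maximum has mean at most $N^{1/p}C\rho\rate=\sqrt e\,C\rho\rate$.

For \eqref{eq:new}, tune the criterion with $N/\delta$, so that $p=2\log(N/\delta)$. By Markov's inequality, each error exceeds $\sqrt e\,C\rho\,\rate(N/\delta)$ with probability at most $e^{-p/2}=\delta/N$. A union bound and $R^+\le W$ finish the proof.
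\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:market}]
Run the constructions with $\rho'=\rho/2$. This loses at most a factor two, because $\rate$ is non-increasing in $\rho$. For part (ii) use two candidates, and fill the list with copies of them. This replaces $D$ by $D_2=\log(\Lambda+B/\log2)$. When $\log N\le\sqrt B$ we have $D\le D_2\lesssim D$, so $k$ grows by at most a constant factor.

In part (i) take a constant feature and the label $Y_t=-(L_t-\delta')/2$. Candidate $1$ holds one unit and the others hold nothing. Given the state and the past, the label has mean at most $3\rho'/4$ in size. Its standard deviation given the state is at least $\sqrt3/4$. The ratio is at most $\rho$.

In parts (ii) and (iii) let the $Y_t$ be fair signs independent of everything else. Let $X_t=(-L_t(h)Y_t)_{h\le N}$, and let candidate $h$ hold the $h$-th coordinate of $X_t$. Its PnL loss is then $L_t(h)$. In any state at most two distinct coins are biased. So the odds on $Y_t$, given $X_t$, the state and the past, are at most $((1+\rho')/(1-\rho'))^2$ either way. The conditional mean of $Y_t$ is thus at most $2\rho'=\rho$ in size, while $\Var(Y_t\mid Z_t)=1$.

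This verifies the weak-signal axiom. In each case $(X_t,Y_t)$ is drawn from a fixed kernel given $Z_t$, and the feature can be generated before the label, which gives invariance and adaptedness. The future may replay the blocks with any admissible weights, which gives recurrence. States in different blocks are independent, so Cauchy--Schwarz within each block gives \eqref{eq:persist} with the constant $b\le2\ell-1$. Repeating each period $H$ times preserves all of this when labels are revealed with lag $H$, as in \cite{li}.

Finally, the observables are functions of the losses and of independent signs. A rule that sees them is therefore a randomised function of the losses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
Take $H=1$. Let $(m_t)$ be a martingale difference sequence with conditional second moments at most $1$, whose blocks are i.i.d. Suppose its block averages $\bar m_j$ are symmetric and bounded by $\rho$. Let $\xi_t$ be further independent fair signs.

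Under the first law the risk is zero and $L_t=(m_t+\xi_t)/2$. Under the second the state throughout block $j$ is $\bar m_j$, and $L_t=(\bar m_j+\xi_t)/2$. Both laws are admissible and give the scores the same distribution. The block risks under the second are $\bar m_j/2$. By Lemma~\ref{lem:twin}, it suffices to arrange $\PP(\bar m_1\ge\delta)\gtrsim1/\Lambda$ for $\delta$ of the stated order.

\emph{Over $\mathcal P$.} Put $y=\min\{\rho b,\sqrt{\Lambda b}\}$. Until the first jump in a block, let $m_t$ jump with probability $\min\{1,y^{-2}\}$, to $\pm y$ with a fair sign. At all other times $m_t=0$. A block contains a jump with probability at least $1-e^{-1/\Lambda}\ge1/(2\Lambda)$. So $\delta=y/b=\min\{\rho,\sqrt{\Lambda/b}\}$ works.

\emph{Over $\mathcal P_{\rm bd}$.} In each block let $(m_t)$ be the increments of a symmetric walk with step $y=\rho b/\lceil\rho b\rceil\le1$, stopped on reaching $\pm\rho b$. If $\rho b\le1$, then $\bar m_1=\pm\rho$. Otherwise $y\ge1/2$ and $|\bar m_1|\ge\min\{\rho,y|\bar S|\}$, where $\bar S$ is the mean of the signs driving the walk. Symmetry and \eqref{eq:anti} give the claim with $\delta\asymp\min\{\rho,\sqrt{\log\Lambda/b}\}$.

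For purged scores, run the construction on the last $b-1$ periods of each block, and give the first period risk zero and loss $\xi_t/2$. The block risks are multiplied by $(b-1)/b\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
As $B\to\infty$, both $k$ and $n$ tend to infinity, so the last two terms of \eqref{eq:rate} vanish. The minimax regret is then $\lesssim\rho\sqrt{H\log\Lambda/b}$. When $b\ge\Lambda H/\rho^2$, both minima in Theorem~\ref{thm:scores} are attained by their second entries. Dividing gives the two ratios.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:history}]
Let $c$ be the lower constant of Theorem~\ref{thm:main}, and let $\alpha_0=c/11$. Then $\rate\le\alpha/c<1$, so $k\ge y$. Since $A\le1$, we have $D=ks\ge y\arsinh\sqrt D$. From $D\ge\log2$ this first gives $D\ge y/2$. Substituting again and using $\arsinh x\ge\log(2x)$ gives $D\ge\frac y2\log y$, that is, $\Lambda+K\ge y^{y/2}$.

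Finally $y\ge11\log\Lambda\ge e^2$, so $y^{y/2}\ge e^y\ge2\Lambda$. Hence $K\ge\frac12y^{y/2}$.
\end{proof}

\end{document}
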